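# A short convergence proof for the modified 2n-ray algorithm for complementarity problems with lower and upper bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Laan and Talman introduced a simplicial algorithm for the nonlinear complementarity problem on a box. Their convergence theorem says that it terminates, for every starting point and grid size, provided the function satisfies a sign condition in each unbounded direction. We give a short, self-contained proof. When opposite directions are treated as independent coordinates, all steps of the algorithm become a single exchange rule, justified by counting. Their nondegeneracy assumption is not needed if ties are broken lexicographically, and the sign conditions may be weak inequalities.

*Key words:* Simplicial algorithm, complementary pivoting, nonlinear complementarity problem.

## 1. Introduction

Let $-\infty\le a_i<b_i\le+\infty$ for $i=1,\dots,n$, let $C=\{x\in\mathbb R^n\mid a\le x\le b\}$, and let $f:C\to\mathbb R^n$. The complementarity problem with lower and upper bounds asks for an $x\in C$ such that, for every $i$,

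$$f_i(x)<0\ \Rightarrow\ x_i=b_i,\qquad f_i(x)>0\ \Rightarrow\ x_i=a_i. \tag{1.1}$$

Van der Laan and Talman [8] adapted their $2n$-ray algorithm [6] to solve (1.1) for a piecewise linear approximation $F$ of $f$. Their Theorem 4.6 states that the algorithm converges from every starting point and for every grid size under the strict form of the following condition.

**Condition H.** For each $i$ with $b_i=+\infty$ there is a real $u_i$ such that $f_i(x)\ge0$ whenever $x_i>u_i$. For each $i$ with $a_i=-\infty$ there is a real $l_i$ such that $f_i(x)\le0$ whenever $x_i<l_i$.

The work behind this theorem lies in showing that every step can be carried out and that the algorithm cannot cycle. In [8] this is done by projecting the path of the algorithm on $\mathbb R^n$ onto $C$. The argument distinguishes six types of constraints, assumes nondegeneracy, and uses two lemmas on the triangulation for which the reader is referred to [12]. The theorem is then stated without a separate proof. General treatments of variable dimension algorithms use an artificial level [7], primal-dual pairs of subdivided manifolds [5], or V-complexes [3]. A later algorithm of the same family is given in [9].

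The proof below needs none of these constructions. We give each direction leaving the starting point its own coordinate, so that the algorithm starts in a corner of a box of dimension at most $2n$. At first nothing prevents opposite directions from being active together. This leaves one linear system with only nonnegativity constraints, and one exchange rule. A single inequality then shows both that opposite directions are never active together and that the path is bounded.

The ingredients are classical. Splitting the displacement into nonnegative directions goes back to the treatment of the linear problem by Talman and Van der Heyden [13], which is the closest earlier idea. Treating boundary faces as extra vertices is Scarf's device [11]; see Ivanov [4, Theorems 1.5 and 2.6] for counterparts of our Lemma 3.2. The chains we use are Freudenthal's simplices [2], the argument against cycling is that of Lemke and Howson [10], and the perturbation is that of Charnes [1]. What is offered here is their combination, with the triangulation doubled along with the variables.

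Section 2 recalls the algorithm. Section 3 proves two lemmas on the doubled box, and Section 4 derives the theorem. Section 5 contains some remarks, and the Appendix lists the steps explicitly.

## 2. The modified 2n-ray algorithm

Fix a starting point $v\in C$ and grid sizes $d_1,\dots,d_n>0$. A *direction* is an index $k\in\{\pm1,\dots,\pm n\}$. Let $e(i)$ be the $i$th unit vector of $\mathbb R^n$, and put

$$e(-i)=-e(i),\qquad f_{-i}=-f_i,\qquad d_{-i}=d_i.$$

The numbers of grid steps from $v$ to the bounds are

$$c_i=\lceil (b_i-v_i)/d_i\rceil,\qquad c_{-i}=\lceil (v_i-a_i)/d_i\rceil,$$

which may be infinite. Let $K=\{k\mid c_k>0\}$ and $m=|K|$. Since $a_i<b_i$, at least one of $i$ and $-i$ belongs to $K$. Define

$$B=\{y\in\mathbb R^K\mid 0\le y_k\le c_k\text{ for all }k\},\qquad X(y)=p\Big(v+\sum_{k\in K}y_kd_ke(k)\Big),$$

where $p$ is the projection onto $C$. In [8] the finite bounds lie on the grid, and then $p$ has no effect. It is included so that $v$ and $d$ can be arbitrary. We write $\hat e(k)$ for the unit vectors of $\mathbb R^K$ and $\mathbf 1$ for their sum.

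Let $T$ and $U$ be disjoint subsets of $K$ such that $T\cup U$ contains no opposite pair $k,-k$ and $c_k<\infty$ for $k\in U$. Put $t=|T|$. The region $A(T,U)$ is the image under $X$ of the face of $B$ given by $y_k=c_k$ for $k\in U$ and $y_k=0$ for $k\notin T\cup U$. Its $t$-simplices $\sigma$ have vertices $X(w^1),\dots,X(w^{t+1})$, where the $w^j$ are integer points of that face and

$$w^{j+1}=w^j+\hat e(\pi_j),\qquad j=1,\dots,t, \tag{2.1}$$

for an ordering $\pi$ of $T$. These simplices form the $K'$-triangulation [14] of $C$ centred at $v$. The function $F$ is affine on each simplex and equals $f$ at the vertices.

Each triple $(T,U,\sigma)$ carries a linear system in $\vartheta_1,\dots,\vartheta_{t+1},\beta\ge0$. With $r_k=\beta+\sum_j\vartheta_jf_k(X(w^j))$, it reads

$$
\begin{aligned}
&\textstyle\sum_j\vartheta_j+\beta=1,\\
&r_k=0\quad\text{if }k\in T,\\
&r_k\le0\quad\text{if }k\in U,\\
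&r_k\ge0\quad\text{if }k\in K\text{ and }k,-k\notin T\cup U.
\end{aligned}\tag{2.2}
$$

This is system (4.3) of [8] with its constraints T1–T6. The variables $\mu_h$ used there are eliminated by $r_{\pm h}=\beta\mp\mu_h$.

The algorithm starts with $T=U=\emptyset$, $\sigma=\{v\}$ and $\beta=1$. A pivot step moves to the other end of the segment of solutions of (2.2). If $\beta=0$ there, the algorithm stops. Otherwise it makes one of the following moves, according to the constraint that has become binding, and pivots again.

**(a)** If $\vartheta_j=0$ and another simplex of $A(T,U)$ shares the facet opposite $X(w^j)$, that simplex replaces $\sigma$.

**(b)** If $\vartheta_j=0$ and this facet lies instead in $A(T\setminus\{k\},U)$ or $A(T\setminus\{k\},U\cup\{k\})$, the algorithm continues with the facet in that region.

**(c)** If the inequality on $r_k$ has become binding, it continues in $A(T\cup\{k\},U\setminus\{k\})$ with the simplex having $\sigma$ as a facet.

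In [8, Assumption 4.3] it is assumed that no ties between constraints occur. We do not assume this, nor that the moves are well defined.

## 3. The doubled box

A *point* will mean an integer vector of $B$. The *walls* of $B$ in direction $k$ are the lower wall $y_k=0$ and, if $c_k<\infty$, the upper wall $y_k=c_k$. For points, $w<w'$ means $w\le w'$ and $w\ne w'$.

**Definition 3.1.** A set $S$ of points and walls is *coherent* if its points can be listed as

$$w^1<\dots<w^s\le w^1+\mathbf 1,\qquad s\ge1,$$

and each of them lies on each wall in $S$. A coherent set is a *room* if it has $m+1$ elements, and a *door* if it has $m$ elements.

For a coherent set $S$, let $T$ be the set of directions in $K$ with no wall in $S$, and $U$ the set of those whose upper wall is in $S$. Since $c_k\ge1$, there is at most one wall in $S$ for each direction, so $|S|=s+m-|T|$.

The differences $w^{j+1}-w^j$ are the indicator vectors of $s-1$ disjoint nonempty subsets of $T$, which we call *blocks*. A room has $s=|T|+1$, so its blocks are the singletons of $T$, as in (2.1). Thus the triples $(T,U,\sigma)$ of Section 2 are exactly the rooms for which $T\cup U$ contains no opposite pair.

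**Lemma 3.2.** *Every door is contained in exactly two rooms.*

**Proof.** A door has $|T|-1$ blocks, so there are two possibilities.

First, the blocks may cover $T$, with one block a pair $\{k,l\}$, lying between $w^j$ and $w^{j+1}$ say. No wall can be added, because no coordinate in $T$ is constant on the points. An added point must split the pair. It is therefore $w^j+\hat e(k)$ or $w^j+\hat e(l)$, and both give rooms.

Otherwise all blocks are singletons and exactly one $k\in T$ is not covered. The $k$th coordinate of the points then has a constant value $\gamma$. An added wall must have direction $k$, and an added point must extend the chain at one of its ends by the block $\{k\}$. So the elements that can be added are

- $w^s+\hat e(k)$ if $\gamma<c_k$, or else the upper wall in direction $k$;
- $w^1-\hat e(k)$ if $\gamma>0$, or else the lower wall in direction $k$. ∎

Label each point $w$ by $g(w)=(f_k(X(w)))_{k\in K}$. Label each wall $W$ by its outward normal $\nu(W)$, which is $-\hat e(k)$ for a lower wall and $\hat e(k)$ for an upper wall. To a room $R$ we attach the system

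$$\sum_{w\in R}\theta_wg(w)+\sum_{W\in R}\rho_W\nu(W)+\alpha\mathbf 1=q,\qquad \sum_{w\in R}\theta_w=1,\qquad \theta,\rho,\alpha\ge0. \tag{3.1}$$

It has $m+1$ equations and $m+2$ variables.

We are interested in $q=0$. To resolve ties we take $q=(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)$, for a fixed ordering of $K$. We work in the ordered field $\mathbb R(\varepsilon)$, in which $\varepsilon$ is positive and smaller than every positive real. Polynomials in $\varepsilon$ are thus compared lexicographically, constant term first. Let $R_0$ be the room consisting of the point $0$ and all lower walls.

**Lemma 3.3.** *The solutions of (3.1) form a half-line if $R=R_0$. For any other room they form a segment with two distinct ends, or the empty set. Exactly one variable vanishes at each end, and none vanishes elsewhere. At an end the variables are polynomials in $\varepsilon$, and their constant terms solve (3.1) for $q=0$.*

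**Proof.** The vector $(q,1)$ is not a linear combination of $m$ of the columns. Otherwise a nonzero real vector orthogonal to those columns would give a nontrivial polynomial equation for $\varepsilon$.

Hence, if the equations are solvable, they have rank $m+1$, their solutions form a line, and no two variables vanish at the same point of this line. Some variable is nonconstant on the line and so has a zero. It follows that no variable vanishes identically. The nonnegative part of the line is therefore empty, a proper segment or a half-line, and its ends are its points with a zero variable. At an end the other $m+1$ columns are independent, so the variables are real linear combinations of $1,\varepsilon,\dots,\varepsilon^m$. Taking constant terms preserves the equations and the weak inequalities.

The direction of a half-line is a nonzero nonnegative solution of the homogeneous equations. It has $\theta=0$, so $\sum_W\rho_W\nu(W)=-\alpha\mathbf 1$. The normals in a room are independent, so $\alpha>0$. Then $R$ contains every lower wall, that is, $R=R_0$. Conversely, the solutions for $R_0$ are parametrized by $\alpha\ge\max\{0,\max_k(q_k-g_k(0))\}$. ∎

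## 4. The path following algorithm

We mark constant terms by a superscript $\circ$. Start in $R_0$ at the end of its half-line, and repeat the following step.

> **Exchange rule.** If $\alpha^\circ=0$, stop. Otherwise delete from the room the element whose variable vanishes. Enter the other room containing the resulting door, and move to the other end of its segment.

The deletion leaves a door, because $\sum\theta_w=1$ ensures that a point remains. The current solution, with the variable of the new element set to zero, is an end for the new room.

At any end, put $\Phi_k=\sum_w\theta^\circ_wf_k(X(w))$ for all $2n$ directions, so that $\Phi_{-k}=-\Phi_k$. For $k\in K$, row $k$ of (3.1) gives

$$\Phi_k\le-\alpha^\circ\ \text{ if }k\in T\cup U,\qquad \Phi_k\ge-\alpha^\circ\ \text{ if }k\notin U. \tag{4.1}$$

**Lemma 4.1.** *The exchange rule is well defined and visits no room twice. In each room visited, $T\cup U$ contains no opposite pair, and for every $k\in T\cup U$ the room has a point $w$ with $f_k(X(w))<0$.*

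**Proof.** Join two rooms if they share a door such that (3.1) has a solution using only $\alpha$ and the variables of that door. By Lemmas 3.2 and 3.3, every room has at most two neighbours and $R_0$ has at most one. The rule starts at $R_0$ and never leaves a room through the door by which it entered, so it follows a simple path. In particular it does not return to $R_0$, and each room it enters has a second end.

In $R_0$ the set $T\cup U$ is empty. Every later room is entered with $\alpha^\circ>0$, so that $\Phi_k<0$ for all $k\in T\cup U$ by (4.1). Both remaining assertions follow. ∎

**Lemma 4.2.** *The exchange rule is the modified $2n$-ray algorithm, with a particular choice of binding constraint in case of ties.*

**Proof.** By Lemma 4.1, each room visited is a triple $(T,U,\sigma)$. For such a room the substitution

$$\theta=\frac{\vartheta}{1-\beta},\qquad \alpha=\frac{\beta}{1-\beta},\qquad \rho_W=\frac{|r_k|}{1-\beta}\quad(W\text{ in direction }k)$$

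turns (2.2) into (3.1) with $q=0$ and preserves binding constraints. The excluded value $\beta=1$ forces $T=U=\emptyset$; it is the starting solution and corresponds to $\alpha=\infty$ in $R_0$. The only additional constraints in (3.1) are $r_{-k}\ge0$ for $k\in T\cup U$ with $-k\in K$. Since $r_{-k}=2\beta-r_k\ge2\beta$, they hold automatically and are not binding while $\beta>0$.

The end reached in a pivot step is determined by a minimum ratio test with real denominators. The constant term of a minimum is the minimum of the constant terms. So the variable that vanishes in the perturbed step is among those that vanish first for $q=0$, and the two stopping criteria agree.

Finally, since $c_k\ge1$, the two alternatives in the proof of Lemma 3.2 are never both walls. The rule therefore exchanges a point for a point, a point for a wall, or a wall for a point. These are the moves (a), (b) and (c), and Lemma 3.2 shows that each is uniquely determined. ∎

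**Theorem 4.3.** *Suppose that Condition H holds, and let $v\in C$ and $d_1,\dots,d_n>0$ be arbitrary. Then the modified $2n$-ray algorithm, with ties (if any) broken by the exchange rule, stops after finitely many steps at a solution of (1.1) for $F$.*

**Proof.** By Lemma 4.2 it suffices to consider the exchange rule. Let $R$ be a room that it visits, and suppose $b_i=+\infty$.

If $i\notin T\cup U$, then $w_i=0$ for all points of $R$. If $i\in T\cup U$, then $-i\notin T\cup U$ by Lemma 4.1, so $X_i(w)=v_i+d_iw_i$ on $R$. The same lemma gives a point with $f_i(X(w))<0$, and Condition H gives $X_i(w)\le u_i$ for this point. The $i$th coordinates of the points of $R$ differ by at most one. In both cases, therefore, all points of $R$ satisfy

$$v_i+d_iw_i\le\max\{v_i,\,u_i+d_i\}. \tag{4.2}$$

If $a_i=-\infty$, the same argument gives

$$v_i-d_iw_{-i}\ge\min\{v_i,\,l_i-d_i\}. \tag{4.3}$$

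Every other coordinate $w_k$ is bounded by the finite number $c_k$. So only finitely many rooms can be visited. As none is visited twice, the rule stops, with $\alpha^\circ=0$.

At that moment let $x=\sum_w\theta_w^\circ X(w)$. The $X(w)$ are the vertices of a simplex of the triangulation, so $F_i(x)=\Phi_i$ for each $i$. Suppose $\Phi_i<0$. If $i\in K$, then (4.1) forces $i\in U$, and hence $x_i=b_i$. If $i\notin K$, then $v_i=b_i$ and $-i\in K$. Since $\Phi_{-i}>0$, (4.1) forces $-i\notin T\cup U$, and hence $x_i=v_i=b_i$. Interchanging $i$ and $-i$ shows that $\Phi_i>0$ implies $x_i=a_i$. ∎

This contains Theorem 4.6 of [8]: its hypotheses imply Condition H, and under the nondegeneracy assumption made there no tie has to be broken.

**Corollary 4.4.** *If $f$ is continuous and satisfies Condition H, then (1.1) has a solution. Suppose moreover that the inequalities on $f_i$ in Condition H are strict, with $u_i>a_i$ and $l_i<b_i$. Then every solution satisfies $x_i\le u_i$ when $b_i=+\infty$, and $x_i\ge l_i$ when $a_i=-\infty$.*

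**Proof.** Fix $v$ and apply the theorem with all $d_i=1/N$, obtaining a solution $x^N$ for the approximation $F^N$. By (4.2) and (4.3) the $x^N$ are bounded, so a subsequence converges to some $x\in C$. Along it $F^N(x^N)\to f(x)$, by continuity. If $f_i(x)<0$, then $x_i^N=b_i$ eventually, so $x_i=b_i$. The case $f_i(x)>0$ is symmetric.

Under the strict conditions, a solution with $x_i>u_i$ would have $f_i(x)>0$ and hence $x_i=a_i<u_i$, a contradiction. The lower bounds follow in the same way. ∎

Corollary 4.7 of [8] states these last bounds as strict inequalities, which is slightly too strong. For $C=\mathbb R$, $f(x)=x$, $l_1=0$ and $u_1=1$, its hypotheses hold but the only solution is $x=l_1$.

## 5. Concluding remarks

In the doubled box, a change of simplex, a change of dimension and a move onto or off a bound are the same operation. Lemma 3.2 thus takes the place of Lemmas 4.4 and 4.5 and the replacement table of [8], and no projection from $\mathbb R^n$ is needed. The fact that opposite directions exclude each other, which is built into the definitions in [8], follows here from (4.1).

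The doubling serves only the proof and the ordering of ties. By Lemma 4.2, a nondegenerate run has exactly the pivot steps of the original algorithm. Continuity of $f$ is used only in Corollary 4.4.

## Appendix. The steps of the algorithm

For a room with points as in (2.1), the proof of Lemma 3.2 gives the exchanges in Table 1. The last column shows the corresponding step in the appendix of [8].

**Table 1.** The exchange rule written out.

| Element deleted | Condition | Element added | Step in [8] |
|---|---|---|---|
| $w^j$, $1<j<t+1$ | none | $w^{j-1}+w^{j+1}-w^j$ | 3 |
| $w^1$, with $k=\pi_1$ | $w^2_k<c_k$ | $w^{t+1}+\hat e(k)$ | 3 |
| $w^1$, with $k=\pi_1$ | $w^2_k=c_k$ | upper wall $k$ | 7 |
| $w^{t+1}$, with $k=\pi_t$ | $w^1_k>0$ | $w^1-\hat e(k)$ | 3 |
| $w^{t+1}$, with $k=\pi_t$ | $w^1_k=0$ | lower wall $k$ | 6 |
| lower wall $k$ | none | $w^{t+1}+\hat e(k)$ | 4, 5 |
| upper wall $k$ | none | $w^1-\hat e(k)$ | 4, 5 |
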